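\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Valid and optimal sequential linear regression for reference-based conditional mean imputation with intermittently missing outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional mean imputation (CMI) gives deterministic estimates of treatment policy estimands under reference-based assumptions. Yiu (2023) implemented it by sequential linear regression (SLR), and argued that the estimator is asymptotically unbiased under non-monotone missingness whenever each outcome has a linear conditional mean given its past. In this article, we show that this claim is false, and we replace it by a stronger theorem for a modified estimator that still requires only linear regressions. The new estimator is asymptotically normal, has a closed-form standard error, and gives confidence intervals that are valid uniformly over missingness mechanisms. Nothing is assumed about missingness after a patient's first return from a gap. We then prove that its variance is the exact local asymptotic minimax constant among all estimators, even when the data are known to be missing at random at every visit. In this sense, outcomes recorded after the first return are of no use. The bound holds on neighborhoods of radius much larger than $n^{-1/4}$, and this order is sharp. Finally, we extend the validity result to outcome-dependent treatment discontinuation under either of two conditions, and show that no estimator is uniformly consistent when both are dropped.
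\end{abstract}

\section{Introduction}
The ICH E9 addendum \cite{ICH} asks trialists to state how intercurrent events, such as discontinuation of the randomized treatment, enter the definition of the treatment effect. Under the treatment policy strategy, outcomes after discontinuation count towards the estimand, although many of them are never recorded. Reference-based imputation \cite{Carpenter} fills them in from the trend in the control arm, most often under the jump to reference (J2R) or the copy increments in reference (CIR) assumption.

A deterministic version, conditional mean imputation (CMI), was developed in \cite{Wolbers} from a Gaussian mixed model for repeated measures (MMRM). Subsequently, Yiu \cite{Yiu} replaced the MMRM by sequential linear regression (SLR). The main result of \cite{Yiu} asserts asymptotic unbiasedness with non-monotone missing data and observed off-treatment outcomes, assuming linear conditional means but not normality. The closest related results are for the linear increments model, where the mean depends on past outcomes through the latest one. For that model, non-monotone patterns and conditions on a patient's return were studied in \cite{Aalen,Seaman}. Multiply robust estimators are available for monotone dropout under a different J2R assumption \cite{Liu}. Recently, \cite{Nordland} obtained closed-form inference and covariate adjustment for the treatment effect implied by a given imputation model, without claiming that this effect is the true one. To our knowledge, it has remained open how accurately the estimand can be estimated in the model of \cite{Yiu}.

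In this article, we answer this question. We first give an example that meets the assumptions of \cite{Yiu} and in which CMI is inconsistent with either SLR or MMRM (Proposition~\ref{prop:counter}). We then propose a closed-form estimator and prove that it is uniformly asymptotically normal under an assumption weaker than missing at random (Theorem~\ref{thm:valid}). Our main result is that no estimator has a smaller local worst-case risk (Theorem~\ref{thm:opt}). This is so even though the proposal ignores every outcome recorded after a patient's first return from a gap. Lastly, we treat outcome-dependent discontinuation, which the assumptions of \cite{Yiu} restrict but its simulations use (Theorem~\ref{thm:disc}).

Several of our tools are known. Once the usable residuals have been identified, the variance has the form familiar from sequential moment restrictions \cite{Chamberlain,Brown}. We attain it with a growing set of instruments, as in \cite{Donald}, together with covariate augmentation \cite{Tsiatis}. The lower bound perturbs the outcome law and the missingness mechanism by shared random signs. This idea comes from \cite{Ritov,Robins}, and was used in \cite{BKW} to obtain rates over unstructured neighborhoods. Here we attach the signs to observed outcomes while preserving all the linear means, and we determine exactly which estimating functions survive.

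Sections 2 and 3 give the notation and assumptions, and Section 4 contains the counterexample. The estimator is defined in Section 5 and justified in Section 6. Section 7 proves optimality, Section 8 makes a comparison with MMRM, and Section 9 concerns outcome-dependent discontinuation. Section 10 is a discussion.

\section{Setting}
We observe $n$ independent and identically distributed patients at visits $j=0,\ldots,M$, with $M$ fixed. The baseline covariate vector $X$ is complete and includes the constant 1. The arm $Z$ (1 for active, 0 for control) is independent of $X$, and $p=P(Z=1)\in(0,1)$ is known. The first visit off the assigned treatment, $D\in\{0,\ldots,M+1\}$, is always recorded. Put $W=(X,Z,D)$. The outcome $Y_j$ is observed if $R_j=1$ and missing if $R_j=0$. An overline denotes a history, e.g.\ $\Yb_j=(Y_0,\ldots,Y_j)$. The treatment policy estimand is
\[
\theta=\theta_1-\theta_0,\qquad \theta_z=E[Y_M\mid Z=z].
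\]
We write $E_j=E[\,\cdot\mid W,\Yb_{j-1}]$, $F_j=(X,\Yb_{j-1})$ and $N=|F_{M+1}|\ge1$. The record available before visit $j$ is $H_j=(W,\Rb_{j-1},R_0Y_0,\ldots,R_{j-1}Y_{j-1})$, and the whole record is $O=H_{M+1}$.

Let $K$ be the first missed visit, with $K=M+1$ if there is none. For $0\le k\le j\le M$, define
\[
I_{kj}=R_0\cdots R_{k-1}\,(1-R_k)\cdots(1-R_{j-1})\,R_j .
\]
Thus $I_{jj}=1$ if no visit up to and including $j$ is missed. For $k<j$, $I_{kj}=1$ if the first gap starts at visit $k$ and the patient's \emph{first return} is at visit $j$.

\section{Assumptions}
Let $\eta$ collect the coefficient vectors $\alpha_j(z)$ and $\beta_j(z)$, for $j=0,\ldots,M$ and $z=0,1$. Define the always treated means recursively by $\mu_j(z)=\alpha_j(z)^TX+\beta_j(z)^T\overline\mu_{j-1}(z)$, and set $\mu_{-1}(z)=0$. With $\kappa=0$ for J2R and $\kappa=1$ for CIR, put
\[
\nu_j=\begin{cases}\mu_j(Z),& Z=0\text{ or }D>j,\\
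\mu_j(0)+\kappa\{\mu_{D-1}(1)-\mu_{D-1}(0)\},& Z=1\text{ and }D\le j,\end{cases}
\]
and
\[
m_j=\nu_j+\beta_j\big(Z\ind(D>j)\big)^T(\Yb_{j-1}-\overline\nu_{j-1}),\qquad \varepsilon_j=Y_j-m_j .
\]
If $Z=0$ or $D>j$, then $m_j=\alpha_j(Z)^TX+\beta_j(Z)^T\Yb_{j-1}$. All these quantities are functions of $\eta$. They are evaluated at the true value unless stated otherwise, and a dot denotes the gradient in $\eta$.

\begin{assumption}[Linear and reference-based conditional means]\label{a:mean}
$E_jY_j=m_j$ for $j=0,\ldots,M$.
\end{assumption}
This is the outcome model of \cite{Yiu}. It combines Assumptions 4 and 5 of that article with the requirement that discontinuing the control treatment has no effect. As in \cite{Yiu}, the expectation conditions on $D$. We relax this in Section~\ref{sec:disc}.

\begin{assumption}[Ignorability up to the first return]\label{a:miss}
Let $\pi_j=P(R_j=1\mid W,\Yb_M,\Rb_{j-1})$. For $0\le k\le j\le M$, on the event $\{R_0=\cdots=R_{k-1}=1,\ R_k=\cdots=R_{j-1}=0\}$, $\pi_j$ is a function of $(W,\Yb_{k-1})$.
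\end{assumption}
We say that a law is \emph{missing at random} (MAR) if $\pi_j$ is a function of $H_j$ for every $j$ and every pattern. This is the conditional independence form of the assumption that \cite{Yiu} expresses through conditional means. Assumption~\ref{a:miss} is weaker than MAR: after the first return, attendance may depend on any outcomes, including missing, current and future ones.

\begin{assumption}[Moments and non-degeneracy]\label{a:mom}
Let $J_{jz}=\ind(Z=z,D>j,K>j)$ and $G_{jz}=E[J_{jz}F_jF_j^T]$. For a constant $C\ge1$ and all $j,z$, we have $EN^8\le C$, the eigenvalues of $G_{jz}$ are at least $1/C$, and $E_j|\varepsilon_j|\ge1/C$ almost surely.
\end{assumption}
Let $\cP(C)$ be the set of laws of $(W,\Yb_M,\Rb_M)$ in the setting of Section 2 that satisfy Assumptions \ref{a:mean}--\ref{a:mom}. It imposes no normality, homoscedasticity or smoothness. By the normal equations, $\eta$ is identified and bounded on $\cP(C)$.

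\section{CMI based on SLR and MMRM}
The estimator of \cite{Yiu} regresses each outcome on a completed history, in which earlier missing values have been replaced by their fitted values. The proof of Lemma 1 of \cite{Yiu} takes the conditional mean of a missing outcome to depend only on the outcomes observed before it. However, outcomes observed after a gap are also informative about the values in the gap, and the conclusion itself can fail.

\begin{proposition}\label{prop:counter}
There is a MAR law with $\theta=0$ that satisfies Assumptions 1--5 of \cite{Yiu} and Assumptions \ref{a:mean}--\ref{a:mom} above, under which the estimator of \cite{Yiu} converges in probability to $2/39$. Under the same law, CMI based on an unstructured MMRM, fitted by maximum likelihood in each arm, converges to $1/33$.
\end{proposition}

\begin{proof}
Take $M=2$, $X=1$ and $D=3$. In both arms let $Y_0=\pm1$ and $Y_1-Y_0=\pm2$, with independent fair signs, and let $Y_2=Y_0+\varepsilon_2$ with $\varepsilon_2$ independent standard normal. The active arm is fully observed. In the control arm, $R_0$ is an independent fair coin and $R_1=1$. Patients with $R_0=0$ and $Y_1=3$ miss visit 2 with probability $1/2$, and all others attend it. The means are linear and the law is MAR. The reference-based assumption is vacuous, as nobody discontinues.

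In the control arm, both methods impute $Y_2$ by least squares on some regressor vector. The patients to be imputed have mass $q=1/16$ and share one value $x$ of that vector. Let $G$ be the second moment matrix of the regressors, and $e$ the mean residual at $x$, for the population fit that includes all control patients. Removing the mass $q$ changes this residual to $e/(1-qx^TG^{-1}x)$, by the Sherman--Morrison formula. Hence the estimate of $\theta$ tends to
\[
\frac{qe}{1-qx^TG^{-1}x}.
\]
For SLR, the limiting regressors are $(1,R_0Y_0,Y_1)$, and the population coefficients are $(0,8/9,1/9)$. Since $Y_1=3$ forces $Y_0=1$, at $x=(1,0,3)$ we have $e=2/3$ and $x^TG^{-1}x=3$. The limit is $2/39$.

For MMRM, the data are monotone in the order $Y_1,Y_2,Y_0$. The likelihood therefore factorizes \cite{Anderson}, and $Y_2$ is imputed by least squares on $(1,Y_1)$. The population coefficients are $(0,1/5)$, so $e=2/5$ and $x^TG^{-1}x=14/5$. The limit is $1/33$.
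\end{proof}

Normality does not rescue SLR. Take Gaussian outcomes with the same covariance, and let control patients with $R_0=0$ and $Y_1>0$ miss visit 2 with probability $q$. Given $R_0=0$ and $Y_1$, the mean residual of the full population fit is $Y_1/5-Y_1/9$. The asymptotic bias is therefore a positive multiple of $q$, plus $o(q)$ as $q\to0$.

\section{Proposed estimator}
\emph{Step 1.} For each $j$ and $z$, regress $Y_j$ on $F_j$ among patients with $J_{jz}=1$, using a generalized inverse if necessary. Call the resulting coefficients $\hat\eta$. No imputed value enters these regressions.

\emph{Step 2.} Define the forecasts from the first $k$ outcomes by $m_{j|k}=Y_j$ for $j<k$. For $j\ge k$, let $m_{j|k}$ be $m_j$ with each $Y_l$ replaced by $m_{l|k}$. Put $f=m_{M|K}$. Let $\tilde\theta$ be the difference between the two arm means of $f(\hat\eta)$. If missingness is monotone and no patient has $D=0$, then $\tilde\theta$ is estimator (1) of \cite{Yiu}.

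\emph{Step 3.} Define the residuals
\[
e_{-1}=Z-p,\qquad e_j=\sum_{k=0}^jI_{kj}(Y_j-m_{j|k})\quad(j=0,\ldots,M),
\]
and put $H_{-1}=X$. Fix a list $u_1,u_2,\ldots$ of functions of the form $h(H_j)e_j$, where $-1\le j\le M$, $|h|\le1$, and $h$ does not involve $\eta$. For each $j$, the functions $h$ that occur should have a dense span in $L^2$ of every finite measure. Indicators of boxes with rational corners are one such choice.

Let $\omega=Z/p-(1-Z)/(1-p)$, let $\xi$ be the vector with blocks $G_{jz}^{-1}J_{jz}F_j\varepsilon_j$, and set
\[
\psi=\omega(f-\theta_Z)+E[\omega\dot f]^T\xi,\qquad c_l=u_l+E[\dot u_l]^T\xi .
\]
Choose $L=L_n\to\infty$ with $\log L/\log n\to0$, and put $c=(c_1,\ldots,c_L)^T$. Let $\Pn$ denote a sample mean. Obtain $\hat\psi$ and $\hat c$ by substituting $\hat\eta$ for $\eta$, $\Pn$ for $E$, and the arm means of $f(\hat\eta)$ for $\theta_0,\theta_1$. A ridge regression of $\hat\psi$ on $\hat c$ now gives the proposed estimator and its variance estimate:
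\begin{equation}\label{eq:est}
\hat\gamma=\big(\Pn\hat c\hat c^T+L^{-1}\mathrm{Id}\big)^{-1}\Pn\hat c\hat\psi,\qquad
\hat\theta=\tilde\theta-\hat\gamma^T\Pn\hat c,\qquad
\hat V=\Pn(\hat\psi-\hat\gamma^T\hat c)^2 .
\end{equation}
For inference we use the interval $\hat\theta\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$. The whole procedure takes $2M+3$ linear regressions, with no iteration and no resampling.

\section{Justification for the proposed estimator}
To describe the asymptotic variance, put
\[
\Delta=\nu_M-\mu_M(0),\qquad \bar\Delta(X)=E[\Delta\mid X,Z=1],\qquad a=E[\dot\Delta\mid Z=1].
\]
With the convention $0/0=0$, also put
\[
\sigma_j^2=\sum_{k=0}^jI_{kj}E_k(Y_j-m_{j|k})^2,\qquad U=-\sum_{j=0}^M\frac{\dot e_je_j}{\sigma_j^2},\qquad \cI=E[UU^T].
\]
Finally, define
\begin{equation}\label{eq:V}
V=V(P)=\Var\bar\Delta(X)+p^{-1}E[\Var(\Delta\mid X,Z=1)]+a^T\cI^{-1}a .
\end{equation}

\begin{theorem}\label{thm:valid}
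Under either J2R or CIR, the following statements hold.
\begin{enumerate}
\item[(a)] With $\Phi$ the standard normal distribution function,
\[
\sup_{P\in\cP(C)}\sup_x\Big|P\Big(\sqrt n(\hat\theta-\theta)\le x\hat V^{1/2}\Big)-\Phi(x)\Big|\to0 .
\]
\item[(b)] For each $P\in\cP(C)$, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance $V$, and $\hat V\to V$ in probability.
\item[(c)] For each $P\in\cP(C)$, $\sqrt n(\tilde\theta-\theta)$ is asymptotically normal with mean zero and variance $E\psi^2\ge V$.
\end{enumerate}
\end{theorem}

Two lemmas are needed for the proof.

\begin{lemma}\label{lem:basic}
There are polynomials $b_{ji}$ in $\eta$, depending on $(Z,D)$ and with $b_{jj}=1$, such that for every $\eta$ and $k\le j$,
\begin{equation}\label{eq:innov}
Y_j-m_{j|k}=\sum_{i=k}^jb_{ji}\varepsilon_i,\qquad f-\nu_M=\sum_{i=0}^Mb_{Mi}I_{ii}\varepsilon_i .
\end{equation}
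For $P\in\cP(C)$, bounded $h$ and any integrable function $A$ of $(W,\Yb_M)$,
\begin{equation}\label{eq:swap}
E[I_{kj}h(H_j)A]=E[I_{kj}h(H_j)E_kA].
\end{equation}
Moreover, $E[e_j\mid H_j,R_j]=0$ for $j\ge0$, $E[f\mid W]=E[Y_M\mid W]=\nu_M$, and $\theta=E[Z\Delta]/p$.
\end{lemma}

\begin{proof}
Let $B$ be the strictly lower triangular matrix whose $j$th row holds the coefficients of $\Yb_{j-1}$ in $m_j$. The differences $x_j=Y_j-m_{j|k}$ vanish for $j<k$, and satisfy $x_j=\varepsilon_j+\sum_{l<j}B_{jl}x_l$ for $j\ge k$. This gives the first identity in \eqref{eq:innov}, with $(b_{ji})=(\mathrm{Id}-B)^{-1}$. Since $m_{j|0}=\nu_j$, subtracting the case $k=K$ from the case $k=0$ gives the second.

Multiplying the probabilities in Assumption~\ref{a:miss} shows that $E[I_{kj}\mid W,\Yb_M]$ is a function of $(W,\Yb_{k-1})$. So is $H_j$ on the event $I_{kj}=1$. This proves \eqref{eq:swap}. The remaining claims follow from \eqref{eq:innov}, \eqref{eq:swap}, $E_i\varepsilon_i=0$ and the independence of $Z$ and $X$.
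\end{proof}

By \eqref{eq:innov}, $E_k(Y_j-m_{j|k})^2\ge E_k\varepsilon_j^2\ge C^{-2}$, so $U$ is square integrable. Let $\cM$ be the set of sums $\sum_{j=-1}^Mh_j(H_j)e_j$ with square integrable terms. The terms are mutually orthogonal, and $\cM$ is the closed span of the $u_l$. Define
\[
\cM_0=\{u\in\cM:E[uU]=0\},\qquad
\phi_0=\bar\Delta-\theta+\frac Zp(\Delta-\bar\Delta),\qquad \phi=\phi_0+a^T\cI^{-1}U .
\]

\begin{lemma}\label{lem:proj}
For $P\in\cP(C)$, the matrix $\cI$ is invertible and $\cM_0$ is the closed span of the $c_l$. Furthermore, $\phi\perp\cM_0$, $\psi-\phi\in\cM_0$ and $E\phi^2=V\ge C^{-4}$.
\end{lemma}

\begin{proof}
Both $\dot e_j$ and $\sigma_j^2=E[e_j^2\mid H_j,R_j]$ are functions of $(H_j,R_j)$. Hence
\begin{equation}\label{eq:info}
E[h(H_j)e_jU]=-E[h(H_j)\dot e_j],
\end{equation}
where both sides vanish for $j=-1$. The components of $U$ and $\xi$ lie in $\cM$. When $J_{jz}=1$, the vector $-\dot e_j$ equals $F_j$ in block $(j,z)$ and is zero elsewhere. So \eqref{eq:info} gives $E[\xi U^T]=\mathrm{Id}$, and $\cI$ is invertible. It also follows that $u\mapsto u-E[uU]^T\xi$ is a continuous projection of $\cM$ onto $\cM_0$. This projection sends $u_l$ to $c_l$, which proves the claim about the span.

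Being a function of $W$, $\phi_0$ is orthogonal to $h(H_j)e_j$ for $j\ge0$. It is orthogonal to $h(X)(Z-p)$ by the definition of $\bar\Delta$. Thus $\phi_0\perp\cM$. This gives $\phi\perp\cM_0$, $E[\phi U]=a$ and $E\phi^2=V$.

Next, since $\Delta=0$ when $Z=0$,
\[
\omega(\nu_M-\theta_Z)-\phi_0=(Z-p)\left\{\frac{\mu_M(0)-\theta_0}{p(1-p)}+\frac{\bar\Delta-\theta}{p}\right\}.
\]
Together with \eqref{eq:innov}, this shows that $\psi-\phi\in\cM$. Now differentiate the second identity in \eqref{eq:innov}. The terms containing $\dot b_{Mi}$ have mean zero given $W$, so \eqref{eq:info} yields $E[\omega(f-\nu_M)U]=-E[\omega(\dot f-\dot\nu_M)]$. Therefore $E[\psi U]=E[\omega\dot\nu_M]=a$, and $\psi-\phi\in\cM_0$.

Finally, let $U_0$ be the component of $U$ for the intercept in $\alpha_M(1)$. The corresponding component of $-\dot e_j$ is zero for $j<M$ and is an indicator for $j=M$, so $EU_0^2\le C^2$. Also $E[\phi U_0]=P(D>M\mid Z=1)\ge EJ_{M1}\ge1/C$. The Cauchy--Schwarz inequality gives $V\ge C^{-4}$.
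\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We work along an arbitrary sequence $P_n\in\cP(C)$, with all population quantities computed under $P_n$. Write $\tO(x_n)$ for a term that is $O_p(L^Ax_n)$ for some constant $A$.

The functions $f$, $\varepsilon_j$ and $u_l$ are polynomials in $\eta$ of bounded degree. Their coefficients are bounded by a constant times $N$, uniformly in $l$. Chebyshev's inequality and the normal equations give $\hat\eta-\eta=\Pn\xi+O_p(n^{-1})$. By Lemma~\ref{lem:basic} and Taylor expansion,
\begin{equation}\label{eq:lin}
\tilde\theta-\theta=\Pn\psi+O_p(n^{-1}),\qquad \Pn\hat c=\big(\Pn u_l(\hat\eta)\big)_{l\le L}=\Pn c+\tO(n^{-1}).
\end{equation}
Here we used that the estimated $\xi$ has sample mean zero. Part (c) follows from \eqref{eq:lin} and Lemma~\ref{lem:proj}.

The same bounds show that $|\psi|+|c|$ is at most a constant times $LN^2$. They also show that $|\hat\psi-\psi|+|\hat c-c|\le N^2\tO(n^{-1/2})$, with the same last factor for all patients. As $EN^8\le C$, the sample second moments of $(\hat\psi,\hat c)$ differ from the population second moments of $(\psi,c)$ by $\tO(n^{-1/2})$.

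Let $\gamma_n$ minimize $E(\psi-\gamma^Tc)^2+|\gamma|^2/L$. Comparison with $\gamma=0$ gives $|\gamma_n|^2\le LE\psi^2$. The inverse matrix in \eqref{eq:est} and its population version have norm at most $L$, so $\hat\gamma-\gamma_n=\tO(n^{-1/2})$. With $\phi_n=\psi-\gamma_n^Tc$ and $V_n=E\phi_n^2$, we obtain
\[
\hat\theta-\theta=\Pn\phi_n+\tO(n^{-1}),\qquad \hat V=V_n+\tO(n^{-1/2}).
\]
Lemma~\ref{lem:proj} gives $V_n\ge V(P_n)\ge C^{-4}$. Also $E\phi_n=0$ and $E|\phi_n|^3=n^{o(1)}$. By Lyapunov's theorem, $\sqrt n(\hat\theta-\theta)/V_n^{1/2}$ is asymptotically standard normal, and $\hat V/V_n\to1$ in probability. Since the sequence was arbitrary, (a) follows.

Now suppose that $P_n\to P\in\cP(C)$ in total variation. The bound on $EN^8$ implies that $\eta$, $\theta_z$, $G_{jz}$, $E[\omega\dot f]$ and each $E[\dot u_l]$ converge to their values under $P$. Thus, for any fixed $\gamma$ with finitely many nonzero entries and all large $n$,
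\[
V_n\le E_{P_n}(\psi-\gamma^Tc)^2+|\gamma|^2/L\longrightarrow E_P(\psi-\gamma^Tc)^2 .
\]
By Lemma~\ref{lem:proj}, the infimum of this limit over $\gamma$ is $V(P)$. Hence
\begin{equation}\label{eq:usc}
\limsup_nV_n\le V(P).
\end{equation}
Taking $P_n=P$ proves (b).
\end{proof}

\section{Optimality of the proposed estimator}
The proposal discards all outcomes after the first return, which may seem wasteful when MAR holds at every visit. We now show that it is not. Call a law \emph{regular} if
\begin{enumerate}
\item[(R1)] it is MAR, with $\pi_j<1$ almost surely for every $j$;
\item[(R2)] some component $X_*$ of $X$ has no atoms, and each $Y_j$ has a positive density on $\mathbb R$ given $(W,\Yb_{j-1})$;
\item[(R3)] for all $k<l<j$, the coefficient of $Y_k$ in $m_{j|l+1}$ is almost surely nonzero.
\end{enumerate}
Condition (R3) holds if all entries of the $\beta_j(z)$ are positive, as under compound symmetry with positive correlation. Since the coefficients are polynomials in $\eta$, it also holds for Lebesgue almost every $\eta$. Monotone patterns are allowed, because $\pi_j$ may be zero.

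Let $\cN_n$ be the set of MAR laws in $\cP(2C)$ within Hellinger distance $\rho_n$ of $P$. By Hellinger distance we mean the $L^2$ distance between root densities.

\begin{theorem}\label{thm:opt}
Let $P\in\cP(C)$ be regular, and suppose that $\rho_n\to0$ and $n^{1/4}\rho_n\to\infty$. Let $\ell(x)\ge0$ be a bounded, continuous and nondecreasing function of $|x|$. Then
\[
\lim_n\inf_{T_n}\sup_{Q\in\cN_n}E_Q\ell\big(\sqrt n\{T_n-\theta(Q)\}\big)
=\lim_n\sup_{Q\in\cN_n}E_Q\ell\big(\sqrt n\{\hat\theta-\theta(Q)\}\big)
=\int\ell\big(V(P)^{1/2}x\big)\,d\Phi(x),
\]
where the infimum is over all estimators based on the $n$ records $O$, including those that depend on $P$.
\end{theorem}

Throughout the proof, expectations without a law as subscript are under $P$. Define
\[
\chi_j=\frac{\sgn\varepsilon_j-E_j\sgn\varepsilon_j}{E_j|\varepsilon_j|},\qquad
\Pi_jg=g-E_jg-\chi_jE_j[g\varepsilon_j],
\]
where $g$ is a bounded function of $(W,\Yb_j)$. Then $|\chi_j|\le2C$, $E_j\chi_j=0$ and $E_j[\chi_j\varepsilon_j]=1$. Consequently
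\begin{equation}\label{eq:Pi}
E_j\Pi_jg=E_j[\varepsilon_j\Pi_jg]=0,\qquad \Pi_j\Pi_jg=\Pi_jg,\qquad \|\Pi_jg\|_\infty\le4\|g\|_\infty .
\end{equation}
Let $\cS$ be the linear span of the following functions, in which $s_0$, $h$ and $g$ are bounded:
\begin{enumerate}
\item[(A)] $s_0(W)$, where $Es_0=0$ and $E[s_0(Z-p)\mid X]=0$;
\item[(B)] $\lambda^TS_\eta$, where $\lambda$ is a constant vector and $S_\eta=\sum_j\dot m_j\chi_j$;
\item[(C)] $h(H_j)(R_j-\pi_j)$;
\item[(D)] $h(H_j)(R_j-\pi_j)\,\Pi_jg$, where $g=g(W,\Yb_j)$;
\item[(E)] $h(H_j)(R_j-\pi_j)\,R_l\,g$, where $l<j$ and $g=g(W,\Yb_l)$.
\end{enumerate}
Types (A)--(C) are ordinary scores. Types (D) and (E) would make attendance depend on unobserved outcomes, so they point out of the MAR model. Lemma~\ref{lem:mix} will show that mixtures of MAR laws can nevertheless imitate them.

\begin{lemma}\label{lem:orth}
Let $S\in\cS$ have type (A) part $s_0$ and type (B) part $\lambda^TS_\eta$. Then $E[uS]=\lambda^TE[uU]$ for all $u\in\cM$, and $E[\phi S]=E[s_0Z\Delta]/p+a^T\lambda$.
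\end{lemma}

\begin{proof}
As $E[S\mid W]=s_0$, both sides of the first identity vanish for $u=h(X)(Z-p)$. By continuity, it remains to consider $u=h'(H_m)e_m$ with $m\ge0$ and $h'$ bounded. Type (A) is orthogonal to such $u$.

For type (B), we have $E_k[\varepsilon_iS_\eta]=E_k\dot m_i$ when $i\ge k$. Differentiating \eqref{eq:innov} and applying $E_k$ gives $\dot m_{m|k}=\sum_{i=k}^mb_{mi}E_k\dot m_i$. Thus $E_k[(Y_m-m_{m|k})S_\eta]=\dot m_{m|k}$. By \eqref{eq:swap} and \eqref{eq:info}, $E[uS_\eta]=E[uU]$.

Consider a function of type (C), (D) or (E) with index $j$, and let $A$ be its last factor, namely $1$, $\Pi_jg$ or $g$. If $m<j$, it is orthogonal to $u$ because $R_j-\pi_j$ has mean zero given $(W,\Yb_M,\Rb_{j-1})$. If $m\ge j$, then by \eqref{eq:innov} and \eqref{eq:swap} it suffices to check that $E_k[\varepsilon_iA]=0$ for $i\ge k$. This is immediate for (C). For (D) it follows from \eqref{eq:Pi} if $i\le j$, and from $E_i\varepsilon_i=0$ if $i>j$. For (E), only those $k$ with $R_lI_{km}\neq0$ contribute. These satisfy $l<k$, so $g$ is a function of $(W,\Yb_{k-1})$.

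The second identity follows from the first, since $Z\Delta/p-\phi_0=\theta+(Z-p)\bar\Delta/p$ is orthogonal to $s_0$.
\end{proof}

The next lemma is the converse. It explains why the first return is the last usable visit.

\begin{lemma}\label{lem:complete}
If $v=v(O)$ is square integrable, has mean zero and is orthogonal to $\cS$, then $v\in\cM_0$. Consequently, $\phi$ lies in the $L^2$ closure of $\{E[S\mid O]:S\in\cS\}$.
\end{lemma}

\begin{proof}
Projecting a bounded function of $W$ off the constants and the functions $h(X)(Z-p)$ leaves a bounded function, which is of type (A). Orthogonality to (A) therefore gives $E[v\mid W]=h(X)(Z-p)$ for some $h$. The increment $E[v\mid H_j,R_j]-E[v\mid H_j]$ is a function of $H_j$ times $R_j-\pi_j$, so it vanishes by orthogonality to (C). Hence
\[
v=h(X)(Z-p)+\sum_{j=0}^Mv_j,\qquad v_j=E[v\mid H_{j+1}]-E[v\mid H_j,R_j],
\]
and $v_j=0$ when $R_j=0$.

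We prove by backward induction that $v_j$ is a function of $H_j$ times $e_j$. Suppose that this holds for all indices above $j$, and let $S$ be of type (D) or (E) with index $j$. Then $S$ is orthogonal to every function of $H_j$. By Lemma~\ref{lem:orth}, it is also orthogonal to $v_m$ for $m>j$. So $E[v_jS]=0$.

Fix a pattern $r\in\{0,1\}^j$, and let $Y_r=(Y_i:i<j,\ r_i=1)$. On the event $\Omega_r=\{\Rb_{j-1}=r,R_j=1\}$, write $v_j=v_r(W,Y_r,Y_j)$ and $\pi_j=\pi_r(W,Y_r)$. Define
\[
w=(1-\pi_r)P(\Omega_r\mid W,\Yb_M),\qquad T=w\,v_r(W,Y_r,Y_j).
\]
By (R1), $w$ is a function of $(W,Y_r)$ and is positive almost surely on $\Omega_r$. The variable $T$ is square integrable. Since $E[v_j\mid H_j,R_j]=0$, it satisfies $E[T\mid W,Y_r]=0$.

Use type (D) with $h=\ind(\Rb_{j-1}=r)$. For every bounded $g(W,\Yb_j)$,
\[
0=E[T\,\Pi_jg]=E\big[g\,\{T-E_jT-\varepsilon_jE_j[\chi_jT]\}\big].
\]
Thus $T$ is almost surely affine in $Y_j$ given $(W,\Yb_{j-1})$. Because the conditional density is positive, the map $y\mapsto w\,v_r(W,Y_r,y)$ is almost surely affine off a Lebesgue null set. Its slope and intercept are determined by $(W,Y_r)$. Using $E[T\mid W,Y_r]=0$, we conclude that
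\[
T=q(W,Y_r)\{Y_j-E[Y_j\mid W,Y_r]\}
\]
for some function $q$.

If $r$ consists of $k$ ones followed by zeros, then $E[Y_j\mid W,Y_r]=m_{j|k}$, and $v_j=(q/w)e_j$ on $\Omega_r$. Otherwise, let $l$ be the last attended visit in $r$, and let $k<l$ be a missed visit. Type (E) gives
\[
0=E_{l+1}T=q(W,Y_r)\{m_{j|l+1}-E[Y_j\mid W,Y_r]\}.
\]
By (R3), the term in braces is a nonconstant affine function of $Y_k$. By (R2), $Y_k$ has a density given $W$ and the other outcomes, so this term is almost surely nonzero. Hence $q=0$, and $v_j=0$ on $\Omega_r$. This completes the induction, so $v\in\cM$.

Type (B) and Lemma~\ref{lem:orth} now give $E[vU]=0$, so $v\in\cM_0$. For the last claim, note that $\phi$ has mean zero and is orthogonal to $\cM_0$. It is therefore orthogonal to every square integrable function of $O$ that is orthogonal to all the $E[S\mid O]$.
\end{proof}

\begin{lemma}\label{lem:mix}
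Fix $S\in\cS$ and $\tau\in\mathbb R$, and put $s=E[S\mid O]$ and $t=\tau/\sqrt n$. Let $P_t$ be the law of $O$ with density $(1+ts/2)^2/(1+t^2Es^2/4)$ relative to $P$. For all large $n$, there is a random law $Q\in\cN_n$ such that
\begin{enumerate}
\item[(i)] $\theta(Q)$ is nonrandom and equals $\theta(P)+tE[\phi s]+O(n^{-1})$;
\item[(ii)] the law of $n$ records drawn from $Q$, averaged over $Q$, is at total variation distance $o(1)$ from $P_t^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Write
\[
S=s_0+\lambda^TS_\eta+\sum_jh_j(H_j)(R_j-\pi_j)+\sum_qh^q(H_{j_q})(R_{j_q}-\pi_{j_q})g^q,
\]
where the last sum is finite and contains the terms of types (D) and (E). For a term of type (D), put $g^q=\Pi_{j_q}g$ and $i_q=j_q$, and call $X_*$ its \emph{carrier}. For a term of type (E), absorb $R_l$ into $h^q$, put $g^q=g$ and $i_q=l$, and call $Y_l$ its carrier. In both cases, the carrier is recorded in $H_{j_q}$ whenever $h^q\ne0$.

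Partition $\mathbb R$ into intervals of length $\delta$. For each $q$, give each interval a fair random sign, with all signs independent. Let $\zeta_q$ be the sign of the interval that contains the $q$th carrier. Given the signs, define $Q$ by multiplying the conditional densities under $P$ by the following factors:
\begin{align*}
W&:\quad 1+ts_0,\\
Y_j\mid W,\Yb_{j-1}&:\quad 1+\{m_j(\eta+t\lambda)-m_j(\eta)\}\chi_j+n^{-1/4}\sum_{q:\,i_q=j}\Pi_j(\zeta_qg^q),\\
R_j\mid W,\Yb_M,\Rb_{j-1}&:\quad 1+(R_j-\pi_j)\Big\{th_j+\tau n^{-1/4}\sum_{q:\,j_q=j}\zeta_qh^q\Big\}.
\end{align*}
The second factor is used only if $|F_j|\le n^{1/4}$. Otherwise, $Y_j$ is drawn from the normal distribution with mean $m_j(\eta+t\lambda)$ and variance 1.

\emph{Membership of $\cN_n$.} All bounds in this step are uniform in $\delta$ and in the signs. We have $m_j(\eta+t\lambda)-m_j(\eta)=t\lambda^T\dot m_j+O(|F_j|/n)$ and $|\dot m_j|=O(|F_j|)$. So every factor that is used equals $1+O(n^{-1/4})$. Each has conditional mean one, and hence $Q$ is a probability law for large $n$. The condition in (A) preserves $P(Z=1\mid X)=p$. By \eqref{eq:Pi}, Assumption~\ref{a:mean} holds exactly, with parameter $\eta+t\lambda$. Since $\zeta_qh^q$ is a function of $H_{j_q}$, the law $Q$ is MAR.

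Let $\Omega=\{N\le n^{1/4}\}$. Split $\Omega^c$ according to the first $j\le M+1$ with $|F_j|>n^{1/4}$. On the $j$th part, the law of $(W,\Yb_{j-1})$ has density at most 2 relative to $P$. The later outcomes follow a Gaussian linear recursion, so $E_Q[N^8\mid W,\Yb_{j-1}]=O(|F_j|^8)$. Therefore
\[
E_Q[N^8\ind_{\Omega^c}]=O\big(E[N^8\ind_{\Omega^c}]\big)\to0,\qquad P(\Omega^c)+Q(\Omega^c)=o(n^{-2}).
\]
On $\Omega$ we have $dQ/dP=1+O(n^{-1/4})$. Hence the Hellinger distance is $O(n^{-1/4})$, and $E_QN^8$ and the matrices $G_{jz}$ converge to their values under $P$. Under $Q$, the conditional mean absolute residual is either at least $1/C-o(1)$ or equal to $(2/\pi)^{1/2}$. So $Q\in\cN_n$ for large $n$.

\emph{Proof of (i).} By Lemma~\ref{lem:basic}, $\theta(Q)=E[(1+ts_0)Z\Delta(\eta+t\lambda)]/p$. Expanding in $t$ and applying Lemma~\ref{lem:orth} gives (i).

\emph{Proof of (ii).} First fix $n$ and let $\delta\to0$. For type (D), $\Pi_{i_q}(\zeta_qg^q)=\zeta_qg^q$ exactly. For type (E), the difference between these two functions is $-E_l[\zeta_qg^q]-\chi_lE_l[\zeta_qg^q\varepsilon_l]$. At a fixed history, each of the two conditional expectations has the form $\int\zeta_q(y)\varphi(y)\,dy$ with $\varphi$ integrable. Its second moment over the signs is
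\[
\sum_{\text{intervals }\Lambda}\Big(\int_\Lambda\varphi\Big)^2\le\|\varphi\|_1\max_\Lambda\int_\Lambda|\varphi|\longrightarrow0 .
\]
In the limit we may therefore replace $\Pi_{i_q}(\zeta_qg^q)$ by $\zeta_qg^q$. Make this replacement in the product of all the factors, and let $\Gamma$ be the average of that product over independent fair signs $(\zeta_q)$.

By (R2), for each $q$ the carriers of the $n$ patients are almost surely distinct. For small $\delta$ they lie in different intervals, so the signs of different patients are independent. Thus, on $\Omega^n$, the averaged full data likelihood ratio converges almost everywhere to $\prod_{i=1}^n\Gamma_i$, where $\Gamma_i$ is the value of $\Gamma$ for patient $i$. It is bounded, so it also converges in $L^1$. The same argument for one patient gives $E[\Gamma\ind_\Omega]=1-o(n^{-2})$. Let $\bar Q$ be the law with density proportional to $\Gamma\ind_\Omega$. Choosing $\delta=\delta_n$ small enough, we find that the average of $Q^n$ is within $o(1)$ of $\bar Q^n$ in total variation.

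Now expand the product that defines $\Gamma$. Terms with a single sign average to zero, and so do terms with two different signs. Each $\zeta_q$ occurs in exactly one outcome factor and one attendance factor. The product of these two occurrences is $t\,h^q(R_{j_q}-\pi_{j_q})g^q$. The first order terms without signs supply the rest of $tS$. As $N\le n^{1/4}$ on $\Omega$, all remaining terms are $O(n^{-3/4}N)$, and
\[
\Gamma=1+tS+O(n^{-3/4}N)\quad\text{on }\Omega .
\]
It follows that the density of $O$ under $\bar Q$ is $1+x_n$, where $\sqrt n\,x_n\to\tau s$ in $L^2(P)$. For $x\ge-1$ we have $|\sqrt{1+x}-1-x/2|\le\min(x^2,|x|)$. Since $nx_n^2$ is uniformly integrable, this gives $\|\sqrt{1+x_n}-1-ts/2\|_2=o(n^{-1/2})$. So the law of $O$ under $\bar Q$ is at Hellinger distance $o(n^{-1/2})$ from $P_t$. Their $n$-fold products are then at total variation distance $o(1)$, which proves (ii).
\end{proof}

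\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Apply the proof of Theorem~\ref{thm:valid}, including \eqref{eq:usc}, along any sequence $Q_n\in\cN_n$, with $2C$ in place of $C$. It shows that the upper limit of the maximal risk of $\hat\theta$ is at most the stated integral.

For the lower bound we use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, in the following form. Suppose that $(P_t)$ is differentiable in quadratic mean at $0$ with score $s\ne0$, and let $\vartheta(t)=\vartheta(0)+bt$. Then every sequence of estimators satisfies
\[
\sup_{\mathcal T}\liminf_n\max_{\tau\in\mathcal T}E_{P_{\tau/\sqrt n}}\ell\big(\sqrt n\{T_n-\vartheta(\tau/\sqrt n)\}\big)\ge\int\ell\big(bx/\|s\|_2\big)\,d\Phi(x),
\]
where $\mathcal T$ ranges over the finite subsets of $\mathbb R$.

The family in Lemma~\ref{lem:mix} is differentiable in quadratic mean with score $s=E[S\mid O]$. Take $\vartheta(0)=\theta(P)$ and $b=E[\phi s]$. The supremum of the risk over $\cN_n$ is at least its average over the random law $Q$. Since $\ell$ is bounded and uniformly continuous, Lemma~\ref{lem:mix} shows that this average equals the risk under $P_{\tau/\sqrt n}$, up to $o(1)$. So the lower limit of the minimax risk is at least the last integral. By Lemma~\ref{lem:complete} we may let $s\to\phi$ in $L^2$, and then $b/\|s\|_2\to V(P)^{1/2}$.
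\end{proof}

The upper bound did not use MAR. Hence the minimax risk has the same limit whether we assume MAR at every visit or only Assumption~\ref{a:miss}.

\section{Comparison with MMRM}
Take $M=2$, $p=1/2$, $D=3$ and $X=(1,X_*)$, with $X_*$ standard normal. Let $\Yb_2$ be centered Gaussian and independent of $W$, with covariance matrix $\Sigma$ having diagonal entries 2 and off-diagonal entries 1. Let the $R_j$ be independent fair coins. This law $P$ is regular and lies in some $\cP(C)$.

Reparametrize $\eta$ by the slopes $\beta_j(z)$ and the coefficients of $X$ in $\mu_j(z)$. The intercepts of the $\mu_j(z)$ are then orthogonal, with respect to $\cI$, to the other parameters. Write $Y_j-m_{j|k}=d_{kj}^T\Yb_2$, and let $\sigma_{kj}^2$ be its variance. These residuals are $Y_j$ for $k=0$, $Y_j-Y_0/2$ for $k=1$, and $Y_2-(Y_0+Y_1)/3$ for $k=2$, with variances $2$, $3/2$ and $4/3$. The information per patient for the three intercepts of the patient's arm is
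\[
\cI_0=\sum_{k\le j}2^{-j-1}\frac{d_{kj}d_{kj}^T}{\sigma_{kj}^2}=\frac1{96}\begin{pmatrix}31&-7&-7\\-7&29&-3\\-7&-3&23\end{pmatrix}.
\]
Put $x=(x_0,x_1,x_2)^T=\cI_0^{-1}(0,0,1)^T=\frac{8}{1463}(224,142,850)^T$. Then
\[
\phi=\omega\sum_{k\le j}I_{kj}\frac{(x^Td_{kj})(d_{kj}^T\Yb_2)}{\sigma^2_{kj}},\qquad V=4x_2\approx18.6 .
\]
In comparison, $\psi=\omega\sum_j2^{j+1}b_{2j}I_{jj}\varepsilon_j$ has variance $148/3\approx49.3$, so Step 3 matters. The Gaussian information matrix has diagonal entries $31/96$ and off-diagonal entries $-7/96$, which gives MMRM an asymptotic variance of about $14.3$. Thus MMRM is more precise at this particular law. By Theorem~\ref{thm:opt}, no such advantage can persist over the nearby MAR laws.

The next result shows that the order $n^{-1/4}$ in Theorem~\ref{thm:opt} cannot be reduced. It also shows that $V$ can strictly exceed the classical semiparametric bound, which concerns perturbations of order $n^{-1/2}$.

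\begin{proposition}\label{prop:sharp}
In this example, suppose that $\rho_n=o(n^{-1/4})$. Then there are an estimator $T_n$ and a constant $V'<V$ such that $\sqrt n\{T_n-\theta(Q_n)\}$ is asymptotically normal, with mean zero and variance $V'$, along every sequence $Q_n\in\cN_n$.
\end{proposition}

\begin{proof}
Let $A=\sgn(Y_2-Y_1/2)$, so that $E[A\mid W,Y_1]=0$. With conditional expectations computed under $P$, define the bounded function
\[
v(O)=(2Z-1)\Big\{8(1-R_0)R_1R_2A-\sum_{j=0}^22^{j+1}I_{jj}(E_{j+1}A-E_jA)\Big\}.
\]
Under the attendance mechanism of $P$, $v$ has mean zero given any value $y$ of $(W,\Yb_2)$. Under the law that $P$ gives to $y$, each term of $v$ has mean zero for any MAR mechanism. So for $Q\in\cN_n$, writing $g_P$ and $g_Q$ for the densities of $y$, and $r$ for the attendance pattern,
\[
E_Qv=\int\sum_rv\,\{Q(r\mid y)-P(r\mid y)\}(g_Q-g_P).
\]
Let $d(y)$ be the Hellinger distance between the two laws of $r$ given $y$. Then $\sum_r|Q(r\mid y)-P(r\mid y)|\le2d(y)$ and $\|g_Q^{1/2}-g_P^{1/2}\|_2\le\rho_n$. By the triangle inequality, $\|d\,g_P^{1/2}\|_2$ and $\|d\,g_Q^{1/2}\|_2$ are at most $2\rho_n$. The Cauchy--Schwarz inequality gives $|E_Qv|\le8\|v\|_\infty\rho_n^2=o(n^{-1/2})$.

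Under $P$, the terms of $v$ and $\phi$ are martingale differences for the sequence $(H_j)$. Only terms with the same visit and pattern contribute to $E[v\phi]$, so
\[
E[v\phi]=-2\sum_jE\big[A\,(x^Td_{jj})\varepsilon_j/\sigma_{jj}^2\big]=-2E\big[A\,x^T\Sigma^{-1}\Yb_2\big].
\]
This is nonzero, because the jointly Gaussian variables $Y_2-Y_1/2$ and $x^T\Sigma^{-1}\Yb_2$ have covariance $x_2-x_1/2>0$. Hence $E(\phi-bv)^2<V$ for some $b$. By Lemma~\ref{lem:proj}, there is a fixed finite vector $\gamma$ with $V'=E(\psi-\gamma^Tc-bv)^2<V$. By \eqref{eq:lin} and Lyapunov's theorem, $T_n=\tilde\theta-\gamma^T\Pn\hat c-b\,\Pn v$ has the stated limit.
\end{proof}

\section{Outcome-dependent discontinuation}\label{sec:disc}
Assumption~\ref{a:mean} conditions on a discontinuation time that may lie in the future. It generally fails if poor outcomes cause patients to stop treatment, as they do in the simulations of \cite{Yiu}. We therefore consider the following replacement for Assumptions \ref{a:mean}--\ref{a:mom}.

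\begin{assumption}[Sequential conditional means]\label{a:seq}
Let $\cG_j$ be generated by $X$, $Z$, $\Yb_{j-1}$, $\Rb_j$ and $\min(D,j+1)$. Then $E[\varepsilon_j\mid\cG_j]=0$ for all $j$, and Assumption~\ref{a:mom} holds with $E[\,\cdot\mid\cG_j]$ in place of $E_j$.
\end{assumption}
Discontinuation and attendance may now depend on all past outcomes, whether or not they were observed. In Step 3, we restrict the list $(u_l)$ to functions of the forms $h(X)(Z-p)$ and $h(X,Z,\min(D,j+1),\Yb_{j-1})I_{jj}\varepsilon_j$.

\begin{theorem}\label{thm:disc}
(a) With this restriction, Theorem~\ref{thm:valid}(a) holds uniformly over the laws that satisfy Assumption~\ref{a:seq} and at least one of the following conditions: (i) $\beta_j(0)=\beta_j(1)$ for all $j$; (ii) $D\le K$ almost surely in the active arm.

(b) Let $M=2$ and let $C$ be sufficiently large. For every $n$ and every estimator $T_n$, the supremum of $P(|T_n-\theta|\ge1/16)$ over the laws that satisfy Assumption~\ref{a:seq} is at least $1/2$. This remains true if discontinuation and attendance depend only on the observed past.
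\end{theorem}

\begin{proof}
(a) The functions $\xi$ and $u_l$ have mean zero. By \eqref{eq:innov}, $Y_M-f=\sum_i\ind(K\le i)b_{Mi}\varepsilon_i$. In the control arm, and under (i) in both arms, $b_{Mi}$ does not depend on $D$. Under (ii), active patients with $K\le i$ have $D=\min(D,i+1)$. In either case $\ind(K\le i)b_{Mi}$ is $\cG_i$-measurable, so $E[f\mid Z]=\theta_Z$.

The proof of Theorem~\ref{thm:valid}(a) now applies, once $V_n$ is bounded below. For this, put $U_0=J_{M1}\varepsilon_M/E[\varepsilon_M^2\mid\cG_M]$, so that $EU_0^2\le C^2$. Let $\partial_0$ denote differentiation in the intercept of $\alpha_M(1)$. Conditioning on $\cG_M$ shows that $E[u_lU_0]=-E[\partial_0u_l]$, and that $E[\xi U_0]$ is the unit vector for this intercept. Thus $E[c_lU_0]=0$ and
\[
E[\phi_nU_0]=E[\psi U_0]=p^{-1}EJ_{M1}+E[\omega\,\partial_0f]=P(D>M\mid Z=1)\ge1/C .
\]
Hence $V_n\ge C^{-4}$.

(b) Split $[0,1]$ into $m$ equal cells with independent fair signs. Let $\zeta$ equal the sign of a cell on its left half and the opposite sign on its right half. Take $X=1$, let $Y_0=\pm1$ be a fair sign, and let $\varepsilon_2$ be independent standard normal. The control arm is fully observed, with $D=3$, $Y_1$ independent uniform on $[-1,1]$, and $Y_2=Y_0+\varepsilon_2$.

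In the active arm, let $Y_1$ have density $\{2+Y_0\zeta(|y|)\}/4$ on $[-1,1]$ given $Y_0$. Let $R_0$ be an independent fair coin and let $R_1=1$. For a fixed $\iota\in\{-1,1\}$, let $D\in\{2,3\}$ satisfy
\[
P(D=2\mid Y_0,Y_1,R_0)=\tfrac12+\tfrac14\iota(1-R_0)\zeta(|Y_1|).
\]
Finally, put $R_2=\ind(D=3)$ and $Y_2=\ind(D=2)Y_0+\varepsilon_2$.

The conditional density of $Y_1$ is symmetric. So Assumption~\ref{a:seq} holds under both J2R and CIR, with a constant $C$ that does not depend on $\zeta$ or $m$. The only nonzero entry of $\eta$ is the coefficient of $Y_0$ in $\beta_2(0)$. Since $E[Y_0\zeta(|Y_1|)\mid Z=1]=1/2$, we have $\theta=\iota/16$.

The density of each record is affine in $\zeta(|Y_1|)$, with a constant term that does not involve $\iota$. With probability at least $1-n^2/m$, the $n$ values of $|Y_1|$ lie in distinct cells. On this event, the likelihood averaged over the signs is the same for $\iota=1$ and $\iota=-1$. The averaged probabilities of $|T_n-\theta|\ge1/16$ in the two cases therefore sum to at least $1-n^2/m$. Letting $m\to\infty$ completes the proof.
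\end{proof}

Condition (i) holds in a Gaussian model with a common covariance matrix across arms, as in the simulations of \cite{Yiu}. Condition (ii) says that active patients miss no visits while on treatment.

\section{Discussion}
Linear conditional means do not justify using imputed values as regressors after a gap, nor do they justify a Gaussian likelihood. They do justify forecasting each outcome, up to the first return, from the patient's unbroken initial history. The residuals of these forecasts lead to an estimator that keeps the computational simplicity of SLR, is uniformly valid, and is locally minimax at every regular law. In that worst-case sense, later outcomes can help only under further assumptions, such as normality or a model for attendance.

Our results have some limitations. They are asymptotic with $M$ fixed, and we have not studied the choice of $L$ or finite sample behavior by simulation. Optimality is not claimed in the setting of Section~\ref{sec:disc}, or at laws that violate (R1)--(R3), such as first order autoregressions. Step 3 also applies the reference-based assumption to observed off-treatment outcomes. An analyst who prefers not to gain precision in this way can delete the corresponding $u_l$, and Theorem~\ref{thm:valid}(a) remains true with the same proof. Finally, our inference is frequentist, so the objections in \cite{Cro} to frequentist variances under reference-based assumptions apply to it as well.

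\begin{thebibliography}{99}
\bibitem{ICH} International Council for Harmonisation. \emph{E9(R1): Addendum on estimands and sensitivity analysis in clinical trials}, 2019.
\bibitem{Carpenter} J.~R. Carpenter, J.~H. Roger and M.~G. Kenward. Analysis of longitudinal trials with protocol deviation: a framework for relevant, accessible assumptions, and inference via multiple imputation. \emph{J. Biopharm. Stat.}, 23:1352--1371, 2013.
\bibitem{Wolbers} M. Wolbers, A. Noci, P. Delmar, C. Gower-Page, S. Yiu and J.~W. Bartlett. Standard and reference-based conditional mean imputation. \emph{Pharm. Stat.}, 21:1246--1257, 2022.
\bibitem{Yiu} S. Yiu. Sequential linear regression for conditional mean imputation of longitudinal continuous outcomes under reference-based assumptions. arXiv preprint, October 2023.
\bibitem{Aalen} O.~O. Aalen and N. Gunnes. A dynamic approach for reconstructing missing longitudinal data using the linear increments model. \emph{Biostatistics}, 11:453--472, 2010.
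\bibitem{Seaman} S.~R. Seaman, D. Farewell and I.~R. White. Linear increments with non-monotone missing data and measurement error. \emph{Scand. J. Stat.}, 43:996--1018, 2016.
\bibitem{Liu} S. Liu, S. Yang, Y. Zhang and G. Liu. Multiply robust estimators in longitudinal studies with missing data under control-based imputation. \emph{Biometrics}, 80, 2024.
\bibitem{Nordland} A. Nordland, K.~K. Holst, D. Redek, C.~B. Pipper and A.~T. Iversen. One-step outcome imputation: an alternative to multiple imputation. arXiv:2606.07174, 2026.
\bibitem{Chamberlain} G. Chamberlain. Comment: sequential moment restrictions in panel data. \emph{J. Bus. Econ. Stat.}, 10:20--26, 1992.
\bibitem{Brown} B.~W. Brown and W.~K. Newey. Efficient semiparametric estimation of expectations. \emph{Econometrica}, 66:453--464, 1998.
\bibitem{Donald} S.~G. Donald, G.~W. Imbens and W.~K. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics}, 117:55--93, 2003.
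\bibitem{Tsiatis} A.~A. Tsiatis, M. Davidian, M. Zhang and X. Lu. Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. \emph{Stat. Med.}, 27:4658--4677, 2008.
\bibitem{Ritov} J.~M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16:285--319, 1997.
\bibitem{Robins} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321, 2009.
\bibitem{BKW} S. Balakrishnan, E.~H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem{Anderson} T.~W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \emph{J. Amer. Statist. Assoc.}, 52:200--203, 1957.
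\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Cro} S. Cro, T.~P. Morris, J.~H. Roger and J.~R. Carpenter. Comments on `Standard and reference-based conditional mean imputation': regulators and trial statisticians be aware! \emph{Pharm. Stat.}, 23(5), 2024.
\end{thebibliography}
\end{document}
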